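# Affine Symmetry Forces the Neuron: A Converse to the Ridgelet Theorem for Joint-Group-Equivariant Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonoda, Hashimoto, Ishikawa and Ikeda derive ridgelet transforms from a joint group action on data and parameters. Their basic example is the neuron $\sigma(a\cdot x-b)$ under the affine group. We ask the converse question: which feature maps does a given symmetry allow? For the affine group of $\mathbb R^m$, $m\ge2$, the answer is the neuron alone. If the reconstruction integral converges absolutely, then almost every feature that contributes to it is a ridge function. The parameter domain is arbitrary, and the features are only assumed locally integrable. For $L^2$-bounded machines with continuous features, special affine or affine symplectic symmetry already suffices. More generally, a connected doubly transitive group of affine maps either consists of similarities, or forces such features to be real, complex, quaternionic or octonionic neurons. All four kinds occur.

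## 1. Introduction

The form of a neuron, a function of one linear combination of the inputs, is usually taken for granted. Its best-known analytic property is the *ridgelet transform* of Murata (1996) and Candès (1998), which writes a function as an integral of neurons with explicit coefficients.

Sonoda et al. (2024a; 2025) explained this property by symmetry. The neuron is unchanged when the affine group acts jointly on the input $x$ and the parameter $(a,b)$, and Schur's lemma then gives a reconstruction formula up to a constant. The argument applies to every *joint-group-equivariant* feature map, and such maps are plentiful. The affine orbit of any function gives one. So do deep fully-connected networks and networks built on quadratic forms. From this viewpoint the neuron looks like one member of a very large family. However, Schur's lemma does not say for which members the integral converges and the constant is nonzero.

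The closest earlier results concern the parameter domain $\Xi=G$ with Haar measure and a square-integrable mother wavelet. For $G=H\ltimes\mathbb R^m$ with an open dual orbit, a wavelet transform exists exactly when the stabilizers are compact (Bernier & Taylor, 1996; Führ, 1996). This excludes the full affine group, as Donoho (2002) points out in his survey of ridgelets and related systems. Blume-Kohout & Turner (2014) found a similar failure of Schur's argument for the affine symplectic group. Milad & Taylor (2022) obtain a transform for the affine group of the plane by changing the representation.

These results do not decide our question, because the neuron itself escapes them: it is not square-integrable, and its parameter domain is not the group. Transforms with multivariate activations also exist (Donoho, 2002; Sonoda et al., 2024b), but their construction uses a Euclidean structure. To our knowledge, it has not been asked whether anything other than the neuron survives affine symmetry. In that generality the action on $\Xi$ may be recurrent and the features may have no Fourier transform, so the usual admissibility computation is unavailable.

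Our contributions are the following.

- For the affine group, convergence of the reconstruction integral forces the feature and its dual feature to be ridge functions with a common direction (Theorem 3.4). With the strict equivariance of Sonoda et al., the weight vector must also be Lebesgue distributed. A transitive parameter domain gives only the Murata–Candès transform and its periodic version (Corollary 3.6).
- For bounded machines, the ridge conclusion holds for volume-preserving groups, with a counterpart over each real normed division algebra (Theorem 3.7). This gives a dichotomy for connected doubly transitive affine groups (Corollary 3.8).
- The special affine symmetry of such a machine cannot be enlarged by any non-affine volume-preserving map (Corollary 3.9).

## 2. Preliminaries

**Notation.** The data domain is $X=\mathbb R^m$ with $m\ge2$. The output domain $Y$ is a separable complex Hilbert space, and the parameter domain $(\Xi,\mathrm d\xi)$ is a $\sigma$-finite measure space. For $g\in\mathrm{Aff}(m)$, $\det g$ is the determinant of its linear part. We put $\mathcal L=L^1_{\rm loc}(X;Y)$. This is a separable Fréchet space, and $(u,g)\mapsto u\circ g$ is continuous on $\mathcal L\times\mathrm{Aff}(m)$.

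A function is *invariant along* a vector if all translations in that direction preserve it. A *ridge function* is one of the form $\sigma(a\cdot x)$, that is, one invariant along a hyperplane.

### 2.1. Integral Representation and Ridgelet Transform

A *feature map* is a measurable map $\phi:X\times\Xi\to Y$ with $\phi_\xi:=\phi(\cdot,\xi)\in\mathcal L$ for every $\xi$. Given feature maps $\phi$ and $\psi$, the *machine* and the *ridgelet transform* are
$$
\mathtt M_\phi[\gamma](x)=\int_\Xi\gamma(\xi)\phi(x,\xi)\,\mathrm d\xi,\qquad
\mathtt R_\psi[f](\xi)=\langle f,\psi_\xi\rangle=\int_X\langle f(x),\psi(x,\xi)\rangle_Y\,\mathrm dx ,
$$
for $f\in C_c^\infty(X;Y)$. Theorem 3.10 of Sonoda et al. (2025) gives $\mathtt M_\phi\mathtt R_\psi=c\,\mathrm{Id}$ when the features are joint-equivariant, the composite is bounded, and the representation on $L^2(X;Y)$ is irreducible.

### 2.2. Division Algebras and Transitive Linear Groups

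Let $\mathbb K$ be $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$, of real dimension $d=1,2,4,8$. Let $X=\mathbb K^n$ with $n\ge2$, and $n=2$ if $\mathbb K=\mathbb O$. For associative $\mathbb K$, a *$\mathbb K$-line* is a subspace $x\mathbb K$ with $x\ne0$. The lines of $\mathbb O^2$ are $0\times\mathbb O$ and the sets $\{(x,ax):x\in\mathbb O\}$.

A *$\mathbb K$-neuron* is a function of the orthogonal projection onto one $\mathbb K$-line. For associative $\mathbb K$ it has the form $\sigma(\sum_i a_ix_i-b)$ with $\sigma:\mathbb K\to Y$.

We call the following groups *special over $\mathbb K$*:
$$
SL(n,\mathbb K)\ \ (\mathbb K=\mathbb R,\mathbb C,\mathbb H),\qquad
Sp(n,\mathbb K)\ \ (\mathbb K=\mathbb R,\mathbb C;\ n\text{ even}),\qquad
SL(2,\mathbb O)=Spin(9,1).
$$
Each preserves volume, is closed under transposition, and maps $\mathbb K$-lines onto $\mathbb K$-lines by similarities. Its orthogonal elements act transitively on the unit sphere.

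We use two standard facts about $SL(2,\mathbb K)\cong Spin(d+1,1)$. See Baez (2002, §3) and Alesker (2008, §1) for the octonionic case, and Helgason (1984, Ch. I, Theorem 5.8) for the Haar measure. Put $K=SL(2,\mathbb K)\cap O(2d)$ and $a_s=\mathrm{diag}(s,s^{-1})$.

- **(F1)** The $\mathbb K$-lines of $\mathbb K^2$ form one $K$-orbit, and distinct lines are complementary subspaces.
- **(F2)** Every element of $SL(2,\mathbb K)$ is $ka_sk'$ with $k,k'\in K$ and $s\ge1$. The Haar measure is $(s^2-s^{-2})^d\,\mathrm dk\,\mathrm dk'\,\mathrm ds/s$.

The classification of Tits has the following consequence (Kramer, 2003, Theorem 6.17). It is used only in Corollary 3.8.

**Theorem 2.1.** *Let $m\ge3$, and let $H\subset GL(m,\mathbb R)$ be closed, connected and transitive on $\mathbb R^m\setminus\{0\}$. After a linear change of coordinates, either $H$ consists of similarities or $H$ contains a special group.*

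## 3. Main Results

We first define the machines under study and prove an inequality used in both theorems. We then treat the affine group and the volume-preserving groups in turn.

### 3.1. Joint-Equivariant Pairs

**Definition 3.1.** Let a group $G$ of affine maps act on $\Xi$ with Jacobians $J_g>0$, so that $\int F(\xi)\,\mathrm d\xi=\int F(g\cdot\xi)J_g(\xi)\,\mathrm d\xi$. A pair $(\phi,\psi)$ of feature maps is *joint-$G$-equivariant* if there are measurable scalars $\alpha_g,\beta_g$ such that
$$
\phi(gx,g\cdot\xi)=\alpha_g(\xi)\phi(x,\xi),\qquad \psi(gx,g\cdot\xi)=\beta_g(\xi)\psi(x,\xi),\tag{1}
$$
$$
\alpha_g\overline{\beta_g}\,J_g\,|\det g|=1.\tag{2}
$$
The pair is *strict* if $\alpha_g=\beta_g=1$.

The affine examples of Sonoda et al. (2025) have $\alpha_g=\beta_g=1$. Then (2) says that $\mathrm dx\,\mathrm d\xi$ is invariant, as it is for the neuron with $\mathrm da\,\mathrm db$.

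Condition (2) is what Schur's argument needs. Put $\pi_gf=|\det g|^{-1/2}f\circ g^{-1}$. If (1) holds and the left side of (2) is a constant $\chi(g)$, a change of variables gives
$$
\mathtt M_\phi\mathtt R_\psi\,\pi_g=\chi(g)\,\pi_g\,\mathtt M_\phi\mathtt R_\psi .\tag{3}
$$
A reconstruction formula with nonzero constant therefore forces $\chi=1$.

**Definition 3.2.** The pair is *convergent* if, for each $f\in C_c^\infty(X;Y)$, the integral $\mathtt M_\phi[\mathtt R_\psi f]$ converges absolutely in at least one of two senses:

- pointwise: $\int|\mathtt R_\psi f(\xi)|\,|\phi(x,\xi)|\,\mathrm d\xi<\infty$ for almost every $x$;
- weakly: $\int|\mathtt R_\psi f(\xi)|\,|\langle\phi_\xi,f'\rangle|\,\mathrm d\xi<\infty$ for every $f'\in C_c^\infty(X;Y)$.

We call $\phi$ a *bounded $G$-machine* if $(\phi,\phi)$ is joint-$G$-equivariant and $\|\mathtt R_\phi f\|_{L^2(\Xi)}\le C\|f\|_{L^2}$.

For example, let $\sigma$ have polynomial growth, as ReLU does, and let $\widehat\rho\in C_c^\infty(\mathbb R\setminus\{0\})$. The pair $\sigma(a\cdot x-b)$, $\rho(a\cdot x-b)$ is convergent, because $\mathtt R_\psi f$ is a Schwartz function.

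### 3.2. An Unfolding Inequality

Write $\Phi_\xi=(\phi_\xi,\psi_\xi)\in\mathcal L^2$. A Borel function $\Theta:\mathcal L^2\to[0,\infty]$ is *homogeneous* if $\Theta(\alpha u,\beta w)=|\alpha\beta|\,\Theta(u,w)$ for all nonzero scalars $\alpha,\beta$. For such $\Theta$, (1) and (2) give
$$
\int\Theta(\Phi_\xi)\,\mathrm d\xi=|\det g|\int\Theta(\Phi_\xi\circ g)\,\mathrm d\xi,\qquad g\in G.\tag{4}
$$
For strict pairs, (4) holds without homogeneity.

A *cone* is a subset of $\mathcal L^2$ preserved by these rescalings. A cone $\mathcal E$ is *wandering* for a closed subgroup $P\subset\mathrm{Aff}(m)$ if the set $\{p\in P:(\mathcal E\circ p)\cap\mathcal E\ne\emptyset\}$ is relatively compact. The next lemma adapts the familiar unfolding of an integral over a wandering set.

**Lemma 3.3.** *Let $(\phi,\psi)$ be joint-$G$-equivariant, let $P\subset G$ have right Haar measure $\mathrm dp$, and let $\mathcal E$ be a Borel cone that is wandering for $P$. There is a constant $C_{\mathcal E}$ such that every homogeneous $\Theta$ satisfies*
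$$
\int_{\{\Phi_\xi\in\mathcal E\}}\int_P\Theta(\Phi_\xi\circ p)\,|\det p|\,\mathrm dp\,\mathrm d\xi\le C_{\mathcal E}\int_\Xi\Theta(\Phi_\xi)\,\mathrm d\xi .
$$

*Proof.* Apply (4) with $g=p$ to $\Phi\mapsto\Theta(\Phi)1_{\mathcal E}(\Phi\circ p^{-1})$, and integrate over $p$. This shows that the left side equals
$$
\int_\Xi\Theta(\Phi_\xi)\int_P1_{\mathcal E}(\Phi_\xi\circ p^{-1})\,\mathrm dp\,\mathrm d\xi .
$$
Let $Q$ be the closure of the set in the definition of wandering. If $\Phi\circ p^{-1}$ and $\Phi\circ p_0^{-1}$ both lie in $\mathcal E$, then $p\in Qp_0$. So the inner integral is at most the Haar measure of $Q$. ∎

### 3.3. Main Theorem for the Affine Group

**Theorem 3.4 (Rigidity).** *Let $(\phi,\psi)$ be a convergent joint-$\mathrm{Aff}(m)$-equivariant pair. For almost every $\xi$, either $\phi_\xi=0$, or $\psi_\xi=0$, or there is a vector $a$ such that both $\phi_\xi$ and $\psi_\xi$ are functions of $a\cdot x$.*

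The idea is that a feature depending on two directions cannot return to itself under the maps fixing a generic hyperplane. Its images under these maps contribute separately to the integral, and their total diverges logarithmically.

Write $x=(x_1,x_2,x')$, and let $P$ consist of the maps
$$
p_{v,s}(x)=(x_1+vx_2,\ sx_2,\ x'),\qquad v\in\mathbb R,\ s>0 .
$$
They satisfy $p_{v,s}p_{v',s'}=p_{v'+vs',\,ss'}$ and $\det p_{v,s}=s$. The right Haar measure is $\mathrm dv\,\mathrm ds/s^2$.

We say that $\Phi\in\mathcal L^2$ has the *trace* $\Phi^0$ if $\Phi\circ p_{0,s}\to\Phi^0$ as $s\to0$ and $\Phi^0$ is invariant along $e_2$. Since $p_{v,s}=p_{0,s}p_{v,1}$, we then have
$$
\Phi\circ p_{v',s}\to\Phi^0\circ p_{v,1}\qquad\text{as }(v',s)\to(v,0).\tag{5}
$$
Since $p_{v,s}p_{0,\varepsilon}=p_{v\varepsilon,s\varepsilon}$, every $\Phi\circ p$ with $p\in P$ has the same trace as $\Phi$.

Let $\mathcal G$ be the cone of pairs $\Phi$ such that:

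- **(G1)** $\Phi$ has a trace, and both components of $\Phi^0$ are nonzero;
- **(G2)** $\Phi^0$ is not invariant along $e_1$;
- **(G3)** $\Phi$ is not invariant along any nonzero vector of $\mathrm{span}(e_1,e_2)$.

This cone is Borel, because the trace is a limit over rational $s$ and the invariance conditions are closed. Call $E\subset\mathcal G$ *uniform* if it is compact and $\Phi\circ p_{0,s}\to\Phi^0$ uniformly on $E$.

**Lemma 3.5.** *The cone $\mathcal E$ generated by a uniform set $E$ is wandering for $P$.*

*Proof.* Suppose that $\Phi_n\circ p_{v_n,s_n}=\Psi_n$ with $\Phi_n,\Psi_n\in\mathcal E$, and that $p_{v_n,s_n}$ leaves every compact set. Exchanging $\Phi_n$ and $\Psi_n$ if necessary, assume $s_n\le1$. Rescaling, assume $\Phi_n\in E$. Write $\Psi_n=(\alpha_nu_n,\beta_nw_n)$ with $(u_n,w_n)\in E$. Pass to a subsequence on which $\Phi_n\to\Phi$ and $(u_n,w_n)$ converges in $E$.

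The trace is continuous on $E$, and $\Psi_n^0=\Phi_n^0$. By (G1), $\alpha_n$ and $\beta_n$ converge to nonzero limits. Hence $\Psi_n\to\Psi$ for some $\Psi\in\mathcal G$. By uniformity, whenever $v_n'\to v$ and $s_n'\to0$,
$$
\Phi_n\circ p_{v_n',s_n'}\to\Phi^0\circ p_{v,1},\qquad \Psi_n\circ p_{0,s_n'}\to\Phi^0 .
$$
After passing to a further subsequence, there are two cases.

If $v_n\to v$ and $s_n\to0$, then $\Psi=\Phi^0\circ p_{v,1}$. This is invariant along $e_2-ve_1$, contrary to (G3).

If $v_n\to\pm\infty$, compose the relation with $p_{0,1/|v_n|}$ to get
$$
\Phi_n\circ p_{\pm1,\,s_n/|v_n|}=\Psi_n\circ p_{0,\,1/|v_n|}.
$$
In the limit, $\Phi^0\circ p_{\pm1,1}=\Phi^0$. So $\Phi^0$ is invariant along $e_2\mp e_1$ as well as $e_2$, contrary to (G2). ∎

*Proof of Theorem 3.4.* **Step 1: test functionals.** There are countably many continuous homogeneous functions $\Theta_j$ with $\int\Theta_j(\Phi_\xi)\,\mathrm d\xi<\infty$, such that some $\Theta_j(u,w)$ is positive whenever $u\ne0$ and $w\ne0$.

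To see this, let $f,f'$ run through a countable set of test functions that separates the points of $\mathcal L$. If the convergence for $f$ is weak, use $|\langle f,w\rangle|\,|\langle u,f'\rangle|$. If it is pointwise, use $|\langle f,w\rangle|\int_{X_{f,N}}|u|$ for $N\in\mathbb N$. Here $X_{f,N}$ is the set of $x$ with $|x|\le N$ at which the integral in Definition 3.2 is at most $N$.

**Step 2: $\Phi_\xi\notin\mathcal G$ almost everywhere.** Let $E$ be uniform. By Lemmas 3.3 and 3.5, almost every $\xi$ with $\Phi_\xi\in E$ satisfies
$$
\int_0^\infty\!\!\int_{\mathbb R}\Theta_j(\Phi_\xi\circ p_{v,s})\,\mathrm dv\,\frac{\mathrm ds}{s}<\infty\qquad\text{for all }j.
$$
By (5), $\Theta_j(\Phi_\xi\circ p_{v,s})\to\Theta_j(\Phi_\xi^0)$ as $(v,s)\to(0,0)$. By (G1), this limit is positive for some $j$, and then the integral diverges. So $\{\xi:\Phi_\xi\in E\}$ is null.

Now replace $\mathrm d\xi$ by an equivalent finite measure and push it forward to the Polish space $\mathcal L^2$. By Egorov's theorem and inner regularity, countably many uniform sets cover $\mathcal G$ up to a null set. This proves the claim.

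**Step 3: moving the hyperplane.** Apply (4) to $\Theta=\infty\cdot1_{\mathcal G}$ and use Fubini's theorem. For almost every $\xi$, we get $\Phi_\xi\circ g\notin\mathcal G$ for almost every $g\in\mathrm{Aff}(m)$. Fix such a pair $\Phi=(u,w)$. Suppose that $u\ne0$, $w\ne0$, and $\Phi$ is not a ridge function.

Write $gx=Lx+t$. The directions along which $\Phi$ is invariant form a subspace of codimension at least two. So $\Phi\circ g$ satisfies (G3) for almost every $L$.

For fixed $L$, regard $\Phi\circ L$ as a function of $x_2$ with values in $L^1$ of a ball in the other variables. Apply Lebesgue's differentiation theorem for Bochner integrals, for a sequence of balls exhausting $\mathbb R^{m-1}$. It shows that, for almost every $t$, the pair $\Phi\circ g$ has the trace $\Phi(t+L(x_1,0,x'))$.

Thus, for almost every $(L,t)$, either a component of this trace vanishes or the trace is invariant along $e_1$. Put $e=Le_1$ and $y=t+L(0,0,x')$. In both cases,
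$$
|u(y+r_1e)|\;|w(y+r_2e)|\;|\Phi(y+r_3e)-\Phi(y+r_4e)|=0\tag{6}
$$
for almost every $(y,e,r)\in X\times X\times\mathbb R^4$. Each factor depends continuously on $r$ as an element of $L^1_{\rm loc}(\mathrm dy\,\mathrm de)$. Hence, for *every* $r$, (6) holds for almost every $(y,e)$.

Put $y'=y+e$. The choice $r=(0,1,0,1)$ gives $|u(y)||w(y')||\Phi(y)-\Phi(y')|=0$. Since $w\neq0$, it follows that $w(y)\ne0$ for almost every $y$ with $u(y)\ne0$. The choice $r=(0,0,0,1)$ gives $|u(y)||w(y)||\Phi(y)-\Phi(y')|=0$. So $\Phi$ is constant, and in particular a ridge function. This is a contradiction. ∎

For strict pairs, the symmetry also determines the distribution of the weights.

**Corollary 3.6 (Normal Form).** *Let the pair in Theorem 3.4 be strict. Let $\mathfrak m$ be the image in $\mathcal L^2$ of $\mathrm d\xi$ restricted to $\{\phi_\xi\ne0,\ \psi_\xi\ne0\}$.*

1. *There is a measure $\nu$ on pairs $(\sigma,\rho)$ of functions of one variable such that $\mathfrak m$ is the image of $\mathrm da\,\mathrm d\nu$ under $(a,\sigma,\rho)\mapsto(\sigma(a\cdot x),\rho(a\cdot x))$.*
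2. *Suppose $\mathrm{Aff}(m)$ is transitive on $\Xi$ and $\mathfrak m\ne0$. Then there are a single pair $(\sigma,\rho)$ and constants $\tau\ge0$, $c>0$ such that $\mathfrak m$ is the image of $c\,\mathrm da\,\mathrm db$ on $\mathbb R^m\times(\mathbb R/\tau\mathbb Z)$ under $(a,b)\mapsto(\sigma(a\cdot x-b),\rho(a\cdot x-b))$.*

The proof is in Appendix B. The case $\tau=0$ is the Murata–Candès transform, and $\tau>0$ is the periodic transform of Sonoda et al. (2021).

### 3.4. Main Theorem for Volume-Preserving Groups

The divergence in Step 2 came from maps that change volume. Without them a different argument is needed, and we give it in Appendix A.

**Theorem 3.7.** *Let $S$ be special over $\mathbb K$, and let $G\supset S\ltimes X$. If $\phi$ is a bounded $G$-machine and each $\phi_\xi$ is continuous, then almost every $\phi_\xi$ is a $\mathbb K$-neuron.*

Theorems 2.1 and 3.7, with the examples in Section 4, give the following dichotomy.

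**Corollary 3.8.** *Let $H$ be as in Theorem 2.1, and let $G=H\ltimes\mathbb R^m$. In suitable linear coordinates, exactly one of the following holds.*

1. *$H$ consists of similarities, and there is a bounded $G$-machine whose features are smooth and invariant along no direction.*
2. *There is $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H,\mathbb O\}$ such that, in every bounded $G$-machine with continuous features, almost every feature is a $\mathbb K$-neuron. It therefore depends on at most $1$, $2$, $4$ or $8$ real linear forms, respectively.*

Definitions 3.1 and 3.2 also make sense for volume-preserving homeomorphisms, with $|\det g|$ read as $1$.

**Corollary 3.9 (Maximality).** *Let $G$ be a group of volume-preserving homeomorphisms of $\mathbb R^m$ containing $SL(m,\mathbb R)\ltimes\mathbb R^m$. If there is a nonzero strict bounded $G$-machine with continuous features, then $G\subset\mathrm{Aff}(m)$.*

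The proof is in Appendix B.

**Remark 3.10.**

1. Local integrability cannot be relaxed to allow measures. The point masses $\phi_\xi=\psi_\xi=\delta_\xi$ on $\Xi=X$ satisfy (1) and (2) and reconstruct every $f$.
2. In Theorem 3.7, boundedness cannot be replaced by convergence of a pair. Put $\epsilon_j=e^{i(a_j\cdot x-b_j)}$ on $\Xi=(\mathbb R^m\times\mathbb R/2\pi\mathbb Z)^2$ with Lebesgue measure, and take $\phi=\epsilon_1+\epsilon_2$ and $\psi=\epsilon_1\epsilon_2$. This pair is strictly equivariant for $SL(m,\mathbb R)\ltimes\mathbb R^m$. It is convergent, because $|\widehat f(a_1+a_2)|\,|\widehat{f'}(a_j)|$ is integrable. Yet almost no $\phi_\xi$ is a ridge function.

## 4. Example: Neurons over the Four Division Algebras

We show that each width $d$ in Theorem 3.7 is attained. The construction restricts the $k$-plane ridgelets described by Donoho (2002) to $\mathbb K$-lines.

For $\omega\in X\setminus\{0\}$, let $\ell_\omega$ be the $\mathbb K$-line containing $\omega$, and let $\mathrm{pr}_\omega$ be the orthogonal projection onto it. Let $\sigma(|\cdot|)$ be a nonzero radial Schwartz function on $\mathbb R^d$ whose Fourier transform $\widehat\sigma(|\cdot|)$ vanishes near $0$. For $t\in X/\ell_\omega^\perp$, put
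$$
\phi(x,(\omega,t))=\sigma\big(|\omega|\,|\mathrm{pr}_\omega(x-t)|\big),\qquad \mathrm d\xi=|\omega|^d\,\mathrm dt\,\mathrm d\omega .
$$
An element $gx=Lx+t_0$ of $S\ltimes X$ acts by $(\omega,t)\mapsto(L^{-\top}\omega,\,gt)$. We have
$$
|\omega|\,|\mathrm{pr}_\omega y|=\max\{\eta\cdot y:\eta\in\ell_\omega,\ |\eta|=|\omega|\},
$$
and $L^{-\top}$ is a similarity on $\ell_\omega$. So these norms on the spaces $X/\ell_\omega^\perp$ are jointly invariant, as are their volume elements $|\omega|^d\mathrm dt$. Hence $(\phi,\phi)$ is strictly equivariant.

Plancherel's theorem on $\ell_\omega$, followed by integration in $|\omega|$, gives
$$
\|\mathtt R_\phi f\|^2=c\int_X\int_{\ell_\omega}|\widehat f(\eta)|^2\,\Big|\widehat\sigma\Big(\frac{|\eta|}{|\omega|}\Big)\Big|^2\frac{\mathrm d\eta\,\mathrm d\omega}{|\omega|^{d}}
=c'\int_{|\omega|=1}\int_{\ell_\omega}|\widehat f(\eta)|^2|\eta|^{m-d}\,\mathrm d\eta\,\mathrm d\omega=c''\|f\|^2,
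$$
with positive constants. The last equality uses the transitivity of $S\cap O(m)$ on the sphere. So the machine is bounded and reconstructs every $f$, and each feature depends on exactly $d$ linear forms.

For groups of similarities, take a radial $\sigma$ of the same kind on $\mathbb R^m$. The wavelets $\sigma(|x-t|/r)$ with measure $r^{-2m-1}\mathrm dt\,\mathrm dr$ are strictly equivariant and satisfy Calderón's formula. This gives case 1 of Corollary 3.8.

## 5. Example: Deep Fully-Connected and Quadratic Networks

In the depth-$n$ network of Sonoda et al. (2025, §5), the affine group acts on the first layer $(A_1,b_1)$, of width $p_1$. Lebesgue measure has $J_g=|\det g|^{-p_1}$. For their quadratic features $\sigma(x^\top Ax+x^\top b+c)$ (§7), it has $J_g=|\det g|^{-m-2}$. By (3), the reconstruction constant is zero whenever it exists, both for $p_1\ge2$ and for the quadratic network.

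One might try to repair this by reweighting. The densities $|\det A_1|^{1-m}$ (for $p_1=m$) and $|\det A|^{-(m+1)/2}$ do restore (2). One might also change $\psi$ or add auxiliary parameters.

Theorem 3.4 covers all such equivariant modifications at once. If the integral converges absolutely, its integrand vanishes at almost every parameter for which the whole network is not a ridge function. For the deep network, the layers can then only serve to build a univariate activation. For the quadratic network with injective $\sigma$, only parameters with $\operatorname{rank}[A\ \ b]\le1$ can contribute.

This is consistent with the main theorem of Sonoda et al. (2025), which allows the constant to be zero. It also leaves the density of these networks in function spaces unaffected.

## 6. Discussion

Enlarging a symmetry group makes irreducibility easier to obtain, but it also restricts the features for which the reconstruction integral exists. Similarities allow wavelets of all $m$ variables. Special groups allow neurons over a division algebra. The affine group allows only the ordinary neuron, and adding a non-affine map to the special affine group leaves no nonzero strict bounded machine with continuous features.

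Three questions remain open here. We do not know whether Theorem 3.7 holds for discontinuous features. We have not treated conditionally convergent reconstruction formulas. We have also not classified features for groups that act irreducibly on $L^2(X)$ without being doubly transitive.

## A. Proof of Theorem 3.7

The plan is to show that, at a point where a feature is constant on no $\mathbb K$-line, its average integral over the lines through that point is zero. As in Radon's inversion formula, this average is a Riesz potential. Potential theory then excludes such points.

### A.1. Reduction to a Plane

**Proposition A.1.** *Let $X=\Pi\oplus X'$ with $\Pi=\mathbb K^2$. Suppose $G$ contains $SL(2,\mathbb K)\ltimes\Pi$, acting trivially on $X'$. Then almost every feature of a bounded $G$-machine with continuous features is invariant along some $\mathbb K$-line of $\Pi$.*

For $n=2$ this is Theorem 3.7. For $n>2$, it applies to every $\mathbb K$-plane if $S=SL(n,\mathbb K)$, and to every symplectic plane if $S=Sp(n,\mathbb K)$. Apply it to countably many such planes that are dense in the Grassmannian.

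If $u$ is not a $\mathbb K$-neuron, the $\mathbb K$-lines along which it is invariant span a subspace of $\mathbb K$-codimension at least two. A nonempty open set of planes meets that subspace trivially, so $u$ violates the conclusion for one of the chosen planes. Thus it suffices to prove the proposition.

Write $u=u(z,x')$ for $u\in C(X;Y)$. A translate of a $\mathbb K$-line in $\Pi$ is *flat* for $u$ if $u(z,\cdot)$ is the same for all $z$ on it. Let $D(u)\subset\Pi$ be the set of points on no flat line. By (F1), the $\mathbb K$-lines form a compact family, so $\{(z,u):z\in D(u)\}$ is open.

Fix $\eta\in C_c^\infty(X';Y)$, or $\eta\in Y$ if $X'=0$, and put
$$
q_\xi(z)=\operatorname{Re}\int_{X'}\langle\phi_\xi(z,x'),\eta(x')\rangle_Y\,\mathrm dx',\qquad Tf(\xi)=\int_\Pi f\,q_\xi\,\mathrm dz .
$$
Then $T$ extends to a bounded operator from real $L^2(\Pi)$ to $L^2(\Xi)$. The integral formula remains valid for compactly supported $f\in L^2$. We write $\kappa_R=R^{-d}\kappa(\cdot/R)$ for the unitary dilation on $\Pi=\mathbb R^{2d}$.

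### A.2. Decay at Large Scales

**Lemma A.2.** *Let $E$ be a compact subset of $\{u\in C(X;Y):0\in D(u)\}$, and let $\Xi_E=\{\xi:\phi_\xi\in E\}$. As $R\to\infty$, we have in $L^2(\Xi_E)$*
$$
T\kappa_R\to0\quad\text{for every }\kappa\in L^2(\Pi),\qquad\qquad
\int_{|z|<R}\frac{q_\xi(z)}{|z|^d}\,\mathrm dz\to0 .\tag{7}
$$

*Proof.* **Step 1: wandering.** We show that the cone generated by $E\times E$ is wandering for $SL(2,\mathbb K)$. Otherwise $u_n\circ h_n=c_nu_n'$ for some $u_n,u_n'\in E$, nonzero scalars $c_n$, and $h_n\to\infty$. Exchanging $u_n$ and $u_n'$ if necessary, assume $|c_n|\ge1$.

Write $h_n=k_na_{s_n}k_n'$ with $s_n\to\infty$, and pass to a subsequence with $k_n'\to k'$ and $u_n'\to u'\in E$. For $z\in0\times\mathbb K$, equicontinuity of $E$ gives
$$
u_n'(k_n'^{-1}z,x')-u_n'(0,x')=c_n^{-1}\big(u_n(k_nz/s_n,x')-u_n(0,x')\big)\to0 .
$$
So $k'^{-1}(0\times\mathbb K)$ is flat for $u'$, a contradiction. Lemma 3.3 now gives, for real $f\in C_c^\infty(\Pi)$,
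$$
\int_{\Xi_E}\int_{SL(2,\mathbb K)}\Big|\int f(z)\,q_\xi(hz)\,\mathrm dz\Big|^2\mathrm dh\,\mathrm d\xi\le C\|f\|^2 .
$$

**Step 2: passing to lines.** Apply this to $f(\cdot/\delta)$, use (F2), and substitute $r=\delta s$. After dividing by $\delta^{2d}$, we get
$$
\int_{\Xi_E}\int_{K^2}\int_\delta^\infty\Big|\int f(z)\,q_\xi\big(k\,\mathrm{diag}(r,\delta^2/r)\,k'z\big)\mathrm dz\Big|^2\Big(r^2-\frac{\delta^4}{r^2}\Big)^d\frac{\mathrm dr}{r}\,\mathrm dk\,\mathrm dk'\,\mathrm d\xi\le C\|f\|^2 .
$$
For a compactly supported finite measure $\mu$ on $\Pi$, put
$$
\mathcal A_\mu q(r,k)=r^d\int q(rky)\,\mathrm d\mu(y).
$$
This is a function on $\Lambda=(0,\infty)\times K$, which carries the measure $\mathrm dr\,\mathrm dk/r$. Call $\mu$ *good* if $\mathcal A_\mu q_\xi\in L^2(\Xi_E\times\Lambda)$.

Let $\mathrm{pr}$ be the projection onto $\mathbb K\times0$. Letting $\delta\to0$, Fatou's lemma shows that the image of $f\,\mathrm dz$ under $\mathrm{pr}\circ k'$ is good for almost every $k'$.

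Let $\mu$ be good, and let $b$ be bounded with compact support in $\Lambda$. Suppose $\kappa$ is integrable, has compact support, and satisfies $\int_\Pi q\kappa=\int_\Lambda b\,\mathcal A_\mu q$ for all continuous $q$. Then
$$
\int q_\xi\,\kappa_R\,\mathrm dz=\int_\Lambda b(r,k)\,\mathcal A_\mu q_\xi(Rr,k)\,\frac{\mathrm dr}r\,\mathrm dk\to0\quad\text{in }L^2(\Xi_E),\tag{8}
$$
by the Cauchy–Schwarz inequality and the vanishing of the tails of a convergent integral.

**Step 3: the first limit.** The functions $\kappa$ satisfying the first limit in (7) form a closed subspace $\mathcal N$ of $L^2(\Pi)$.

For $F\in L^2(\Pi)$ and $y\ne0$, the function $r^dF(rky)$ has $L^2(\Lambda)$-norm $c|y|^{-d}\|F\|$, because $K$ is transitive on the sphere. It depends continuously on $y$, by density of $C_c(\Pi\setminus\{0\})$. So $\mathcal A_\mu:L^2(\Pi)\to L^2(\Lambda)$ is bounded whenever $0\notin\operatorname{supp}\mu$. If $\mu$ is also good, (8) gives $\mathcal A_\mu^*b\in\mathcal N$ for every $b$ as above.

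Hence $F\perp\mathcal N$ implies $\mathcal A_\mu F=0$. Taking $f$ concentrated near $e_1$ and $k'$ near the identity gives good probability measures whose supports shrink to $e_1$. In the limit $r^dF(rke_1)=0$, so $F=0$. Thus $\mathcal N=L^2(\Pi)$.

**Step 4: the second limit.** Take $f\ge0$ radial with $f(0)>0$. Its image $\mu$ does not depend on $k'$, so it is good. It has a density $f_0(|y|)$ on $\mathbb K\times0$, where $f_0$ is Lipschitz, compactly supported, and positive at $0$. With $b=1_{\{1\le r\le2\}}$, polar coordinates show that (8) applies to
$$
\kappa(z)=c\,|z|^{-d}\int_1^2f_0(|z|/r)\,\frac{\mathrm dr}r,\qquad c>0 .
$$
This is a positive multiple of $|z|^{-d}1_{\{|z|<1\}}$ plus a compactly supported remainder of size $O(|z|^{1-d})$. The remainder lies in $L^2(\Pi)$, so Step 3 removes it. ∎

The same statements hold with the origin moved to any $z_0\in\Pi$. By inner regularity, countably many of the corresponding sets $\Xi_E$ cover $\{\xi:z_0\in D(\phi_\xi)\}$ up to a null set.

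### A.3. The Potential

Identify $\Pi$ with $\Pi\times0\subset\Pi\times\mathbb R$. A real continuous function $U$ on $\Pi\times\mathbb R$ is a *potential* of $q$ if, in the sense of distributions,
$$
-\Delta U=4\pi\,q\otimes\delta_0\ \text{ on }\mathbb R^3\quad(d=1),\qquad\qquad
\Delta^{d/2}(U|_\Pi)=c_d\,q\ \text{ on }\mathbb R^{2d}\quad(d=2,4,8).
$$
Here $c_d\ne0$ is defined by $\Delta^{d/2}|z|^{-d}=c_d\delta_0$ on $\mathbb R^{2d}$. We say that $U$ *decays* if there are radii $\varrho_j\to\infty$ such that, for every center $Z$, the mean of $|U|$ over the ball $B(Z,\varrho_j)$ tends to zero.

**Lemma A.3.** *For almost every $\xi$ with $D(\phi_\xi)\ne\emptyset$, the function $q_\xi$ has a decaying potential that vanishes on $D(\phi_\xi)$.*

*Proof.* Put $N_Z(z)=|Z-z|^{-d}$, and define the continuous functions
$$
V_n(Z)=\int_{|z|<2^n}q_\xi\,(N_Z-N_0)\,\mathrm dz .
$$
Let $Z$ range over a fixed ball. For large $|z|$, the difference $N_Z-N_0$ and each of its $Z$-derivatives are $O(|z|^{-d-1})$. Their $L^2$-norms on $2^n\le|z|<2^{n+1}$ are therefore $O(2^{-n})$. Boundedness of $T$ and the Sobolev embedding theorem give
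$$
\int_\Xi\sup_Z|V_{n+1}(Z)-V_n(Z)|^2\,\mathrm d\xi=O(4^{-n}).
$$
So, for almost every $\xi$, $V_n$ converges locally uniformly. Its limit $V$ is a potential of $q_\xi$.

For $Z=(z_1,t)$ in the unit ball with $t\ne0$, put $\kappa^Z=N_Z-1_{\{|z|>1\}}N_0$. Then $\|\kappa^Z\|^2\le C(1+|\log|t||)$. Passing to the limit in $V_n$ gives, for $z_0\in\Pi$ and almost every $\xi$,
$$
V(z_0+RZ)-V(z_0)=T\big[\kappa^Z_R(\cdot-z_0)\big]-\int_{|z-z_0|<R}\frac{q_\xi(z)}{|z-z_0|^d}\,\mathrm dz .
$$
Let $\Xi_E$ be one of the sets associated with $z_0$. By (7) and dominated convergence in $Z$,
$$
\int_{\Xi_E}\int_{|Z|<1}|V(z_0+RZ)-V(z_0)|^2\,\mathrm dZ\,\mathrm d\xi\to0 .
$$

Choose $R_j\to\infty$ so that these quantities are summable for every rational $z_0$ and each of its countably many sets $\Xi_E$. Then, for almost every $\xi$ and every rational $z_0\in D(\phi_\xi)$, the mean of $|V-V(z_0)|$ over $B(z_0,R_j)$ tends to zero. So does its mean over $B(Z,R_j/2)$, for any fixed $Z$.

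It follows that $V$ has the same value at all these points $z_0$. Hence it is constant on the open set $D(\phi_\xi)$. Subtract that constant. ∎

**Lemma A.4.** *Let $q$ be real and continuous on $\Pi$, and let $D\subset\Pi$ be nonempty and open. If $q$ is constant on $\Pi\setminus D$ and has a decaying potential $U$ that vanishes on $D$, then $q=0$.*

*Proof.* Since $\Pi$ is connected, $\Pi\setminus D$ is empty or meets $\overline D$. So every value of $q$ is taken on $\overline D$. For even $d$, the equation for $U$ gives $q=0$ on $D$, and we are done.

Let $d=1$. Changing sign if necessary, assume $q\ge0$ off $D$. The open set $\{U<0\}$ misses $D$, so $U$ is superharmonic there. Thus $\max(-U,0)$ is subharmonic on $\mathbb R^3$. It is bounded by its means over balls, so decay gives $U\ge0$.

Suppose $q(z)>0$ at some $z\in D$. Then $U$ is superharmonic near $z$ and attains its minimum at $z$. So $U$ vanishes near $z$, which contradicts its equation. Therefore $q\le0$ on $\overline D$, and hence everywhere.

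Now $U$ is subharmonic, and decay gives $U\le0$. Thus $U=0$ and $q=0$. ∎

### A.4. Proof of Proposition A.1

Take a countable separating family of functions $\eta$, closed under multiplication by $i$. Fix $\xi$ outside the null sets of Lemma A.3 for all of them. Put $u=\phi_\xi$ and $D=D(u)$.

Suppose first that $u$ has two non-parallel flat lines. By (F1), they meet, and every flat line meets one of them. So $u(z,\cdot)$ is the same for all $z\notin D$. If $D=\emptyset$, then $u$ is independent of $z$. If $D\ne\emptyset$, Lemmas A.3 and A.4 give $q_\xi=0$ for every $\eta$, so $u=0$. In both cases the conclusion holds.

Otherwise all flat lines, if there are any, are parallel to one $\mathbb K$-line $\ell$. Then $D+\ell=D$. For $e\in\ell$, the function $q_\xi(\cdot+e)-q_\xi$ vanishes off $D$. If $D\ne\emptyset$, it has the decaying potential $U(\cdot+e)-U$, which vanishes on $D$, so it is zero by Lemma A.4. Hence $u$ is invariant along $\ell$. ∎

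## B. Proofs of the Corollaries

### B.1. Proof of Corollary 3.6

**Part 1.** By (4), composition with $g$ multiplies $\mathfrak m$-integrals by $|\det g|^{-1}$. Take a weighted sum of the functions $\Theta_j$ from Step 1 of Theorem 3.4, truncate it, and average it over $O(m)$. This gives a bounded, $O(m)$-invariant, $\mathfrak m$-integrable function $F$ that is positive on pairs with nonzero components. In particular, $\mathfrak m$ is $\sigma$-finite. Put
$$
I_\Phi(r)=\int_r^\infty F(\Phi(\lambda\,\cdot))\,\frac{\mathrm d\lambda}\lambda .
$$
We have $\int I_\Phi(1)\,\mathrm d\mathfrak m=m^{-1}\int F\,\mathrm d\mathfrak m<\infty$. So, for almost every $\Phi$, the function $I_\Phi$ is finite, continuous and strictly decreasing to $0$. Constant pairs have $I_\Phi=\infty$, so they form a null set.

Define $r(\Phi)$ by $I_\Phi(r(\Phi))=\frac12\min(1,I_\Phi(0+))$. Then $r(\Phi\circ\lambda k)=r(\Phi)/\lambda$ for $\lambda>0$ and $k\in O(m)$. The set $\mathcal B=\{0\le\log r(\Phi)<1\}$ therefore satisfies
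$$
\int_0^\infty\!\!\int_{O(m)}1_{\mathcal B}(\Phi\circ(\lambda k)^{-1})\,\mathrm dk\,\frac{\mathrm d\lambda}\lambda=1 .
$$
Inserting this identity and applying (4), we get for every Borel $\Theta\ge0$
$$
\int\Theta\,\mathrm d\mathfrak m=\int_{\mathcal B}\int_0^\infty\!\!\int_{O(m)}\Theta(\Phi\circ\lambda k)\,\lambda^{m-1}\,\mathrm dk\,\mathrm d\lambda\,\mathrm d\mathfrak m(\Phi).
$$
By Theorem 3.4, $\Phi=\Sigma(e\cdot x)$ with $|e|=1$. Fixing a Borel choice of sign for $e$ makes $\Sigma$ a Borel function of $\Phi$. With $a=\lambda k^\top e$, the inner double integral is a fixed multiple of $\int\Theta(\Sigma(a\cdot x))\,\mathrm da$. Take $\nu$ to be that multiple of the image of $\mathfrak m|_{\mathcal B}$ under $\Phi\mapsto\Sigma$.

**Part 2.** By transitivity and Part 1, the pairs are $\Sigma\circ l$ for one nonconstant $\Sigma=(\sigma,\rho)$. Here $l(x)=a\cdot x-b$ ranges over the space $\Omega$ of nonconstant affine functionals. So $\mathfrak m$ is a measure on $\Gamma\backslash\Omega$, where $\Gamma$ is the closed stabilizer of $\Sigma$ in $\mathrm{Aff}(1)$.

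The translations in $\Gamma$ form a group $\tau\mathbb Z$. If $\tau=0$, then $\Gamma$ is abelian. If $\tau>0$, its elements have slope $\pm1$ and it is discrete. In both cases $\Gamma$ is unimodular.

Lift $\mathfrak m$ to $\Omega$ using Haar measure on the fibers. The lift is $\sigma$-finite and $\Gamma$-invariant, and it transforms under $\mathrm{Aff}(m)$ as $\mathrm da\,\mathrm db$ does. Relatively invariant measures with a given multiplier on a homogeneous space are unique up to scale, so the lift is a multiple of $\mathrm da\,\mathrm db$.

An element of $\Gamma$ with slope $\lambda$ scales this measure by $|\lambda|^{m+1}$. Hence all slopes are $\pm1$, and $\tau\mathbb Z$ has index at most two in $\Gamma$. The claim follows. ∎

### B.2. Proof of Corollary 3.9

By Theorem 3.7, almost every feature is a ridge function. Nonzero constant features on a set of positive measure would violate boundedness on the test functions $f(\cdot/R)$ as $R\to\infty$. So a set of features of positive measure is nonconstant.

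Fix $g\in G$. By equivariance, there is a nonconstant ridge function $u$ such that $u\circ h\circ g$ is a ridge function for all $h$ in a countable dense subset of $SL(m,\mathbb R)\ltimes\mathbb R^m$. Ridge functions form a closed subset of $C(X;Y)$, so this holds for all $h$.

For any nonconstant continuous ridge function, the boundary of a nonempty level set is nonempty, and its connected components are hyperplanes. Let $\mathcal H$ be such a component for $u$. Then $g^{-1}h^{-1}\mathcal H$ is such a component for $u\circ h\circ g$, so it is a hyperplane.

As $h$ varies, $h^{-1}\mathcal H$ runs through all hyperplanes. Thus the homeomorphism $g^{-1}$ maps hyperplanes to hyperplanes, and hence lines to lines. By the fundamental theorem of affine geometry, $g$ is affine. ∎
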